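# Task Recognition Precedes Task Learning: Prior Forgetting in Transformers of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can answer an in-context query by recalling its task prior (task recognition) or by fitting the demonstrations (task learning). Lee [2025] showed that a two-parameter linear attention model acquires the prior and later forgets it. We analyze this process in pre-LayerNorm softmax transformers of any fixed depth and any width, with all weights trained by gradient flow in the feature-learning scaling. For in-context regression in dimension $d$, we prove three results. (a) The network approaches the prior predictor in a time independent of $d$ and stays there, with vanishing task learning, until time $d^{1-o(1)}$. (b) The exponent 1 is optimal at every depth. (c) Outside a set of times of bounded logarithmic measure, the prior strength is approximately proportional to the training risk, so progress beyond the plateau forces forgetting. If the network also has one linear attention head and the context is long, its prior strength at time $d^\tau$ tends to 1 for $0<\tau<1$ and to 0 for $\tau>1$.

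## 1 Introduction

A pretrained model can use a prompt in two ways. It can recall what it already knows about the task, or it can infer the input–label map from the demonstrations. These modes of in-context learning (ICL) are called *task recognition* and *task learning* [Pan et al., 2023]. Experiments separate them by corrupting the demonstrations. A model that only recognizes is barely affected [Min et al., 2022], whereas a model that learns is misled [Wei et al., 2023].

Lee [2025] asked how the two modes arise and fade during pretraining, and solved a model with two trainable scalars. That model acquires both modes together. Its prior then fades (*prior forgetting*), and its risk under irrelevant demonstrations turns upward (*in-context overfitting*). Lee observed similar risk curves in a 12-layer softmax transformer. Separately, Kim et al. [2025] found that deep transformers spend a long plateau computing the prior-mean predictor. Existing theory does not cover these observations on deep networks, which leads to our question:

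*Must a deep transformer pass through task recognition before it learns tasks, how long does it stay there, and what determines how much of the prior it keeps?*

We answer it in Lee's data model, without freezing or linearizing any weights.

- **Recognition comes first.** The network reaches the optimal predictor for irrelevant demonstrations and remains there until time $d/\mathrm{polylog}(nd)$, where $n$ is the context length (Theorem 4.2). Depth does not change the exponent, and width does not enter the bound.
- **Forgetting follows the training curve.** At most times, the prior strength is close to $L_{\rm train}/b$ and the test risk is close to $2b-L_{\rm train}$, where $b$ is the task dispersion (Theorem 4.3).
- **The time scale is sharp.** Some softmax transformers leave the plateau by time $O(d)$. With one added linear attention head, every network in our class leaves by time $O(d\log d)$, provided $n\ge d$ (Theorem 4.4).

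The lower bounds extend to nonlinear tasks and mixtures of concepts (Theorem 4.7).

The proofs never solve the dynamics. They use three facts. A small rotation of the demonstrations makes them irrelevant to the query. LayerNorm leaves one direction of the residual stream through which the prior can always be learned. Finally, a flow whose loss settles quickly can only travel a short distance.

## 2 Related Work

Lin and Lee [2024] describe the two modes for a Bayesian predictor, and Wang et al. [2024] measure their competition during pretraining. An early context-independent stage is documented experimentally by Hoogland et al. [2024] and Kim et al. [2025]. Theorem 4.2 proves that this stage occurs and bounds its duration. With finitely many pretraining tasks, ICL itself can later disappear [Singh et al., 2023]. We draw a fresh task for every prompt.

Training dynamics for regression are known for one linear attention layer [Zhang et al., 2024a] and for a reduced linear block with a noncentral prior [Zhang et al., 2024b]. Bordelon et al. [2025] study a solvable model of deep linear attention. The closest results on plateaus are the following.

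- Chen et al. [2024] prove a plateau followed by emergence for one softmax attention layer with structured initial weights.
- Musat et al. [2025] obtain a tight emergence time for induction heads in a simplified two-layer model.
- Varre et al. [2025] construct near-stationary points that describe plateaus on $n$-gram data.
- Musat et al. [2026] find invariant manifolds for deep attention with fixed value maps.

To our knowledge, no earlier theorem gives the order of the two modes, or the length of the plateau, for softmax transformers of arbitrary depth with all weights trained.

We borrow several techniques. These are conserved imbalances between layers [Du et al., 2018; Min et al., 2021], comparison of a residual network with a linear predictor [Shamir, 2018], Lipschitz estimates for attention [Edelman et al., 2022], and normalized margins [Lyu and Li, 2020]. Our path-length estimate is in the spirit of Gupta et al. [2021]. That LayerNorm removes the all-ones direction is well known [Brody et al., 2023].

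## 3 Settings

Section 3.1 recalls the data model, Section 3.2 defines the network, and Section 3.3 defines the two strengths for an arbitrary predictor. Appendix A collects the notation of the proofs.

### 3.1 In-Context Regression and Irrelevant Demonstrations

**Assumption 3.1** (Noncentral Tasks; Lee, 2025). Let $d\ge3$, $b>0$ and $\|\mu\|=1$. The covariates $x^{(1)},\dots,x^{(n+1)}\sim\mathcal N(0,I_d)$ and the tasks $w,w_q\sim\mathcal N(\mu,\frac bdI_d)$ are independent.

The prompt $Z$ consists of the demonstrations $z^{(i)}=(x^{(i)},y^{(i)})$, with $y^{(i)}=w^\top x^{(i)}$ for $i\le n$, and the query $z^{(n+1)}=(x,0)$, with $x=x^{(n+1)}$. The training target is $y=w^\top x$. The test target is $y'=w_q^\top x$, to which the demonstrations are irrelevant.

Write $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|_2^2=\mathbb E[f^2]$. For a predictor $f=f(Z)$, define

$$L_{\rm train}=\|f-y\|_2^2,\qquad L_{\rm test}=\|f-y'\|_2^2,\qquad \Delta L=L_{\rm test}-L_{\rm train}=2\langle f,y-y'\rangle .$$

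The *prior predictor* $f_\star=\mu^\top x$ minimizes the test risk, because $L_{\rm test}=b+\|f-f_\star\|_2^2$.

### 3.2 Deep Softmax Transformer

Tokens are embedded as $h_i=W_Ez^{(i)}+p_i\in\mathbb R^m$. Each of $\ell$ blocks has its own weights and applies

$$h_i\leftarrow h_i+\sum_{j=1}^HO_jV_j\sum_{i'}\pi^j_{ii'}\,\mathrm{LN}(h_{i'}),\qquad\text{then}\qquad h_i\leftarrow h_i+W_2\,\phi\big(W_1\mathrm{LN}(h_i)\big).$$

The weights $\pi^j_{i\cdot}$ are the softmax of the logits $(Q_j\mathrm{LN}(h_i))^\top K_j\mathrm{LN}(h_{i'})$ under any fixed mask. LayerNorm is

$$\mathrm{LN}(h)=\frac{Jh}{\sqrt{\epsilon+\|Jh\|^2}},\qquad J=I-oo^\top,\quad o=\mathbf 1_m/\sqrt m,\quad 0<\epsilon\le1 .$$

The map $\phi$ is smooth and 2-Lipschitz, with bounded second derivative and $\phi(0)=0$. An example is $u\mapsto\mathrm{GELU}(\sqrt m\,u)/\sqrt m$. All inner dimensions are arbitrary.

A *pure* transformer predicts $f_\theta=a^\top h_{n+1}$. A *hybrid* transformer adds to this one linear attention head,

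$$\mathrm{LSA}_F(Z)=\frac1n\sum_{i\le n}y^{(i)}(Fx^{(i)})^\top Fx,\qquad F\in\mathbb R^{d\times d}.$$

Results hold for both kinds unless stated otherwise. All parameters $\theta$ follow the gradient flow $\dot\theta=-\nabla L_{\rm train}(\theta)$, and we write $f_t=f_{\theta(t)}$. Our hidden states are the usual ones divided by $\sqrt m$, so this is the maximal update, or feature-learning, scaling [Yang et al., 2022].

The *size* $R(\theta)$ is the maximum of $1$, $\|a\|$, $\|W_E\|_F$, $\|F\|_F$ and the operator norms of the matrices in the blocks. Let $\omega$ be the concatenation of $W^\top o$ over $W\in\{W_E,\ p_{n+1},\ \text{all }O_j,\ \text{all }W_2\}$.

**Assumption 3.2** (Initialization). For a constant $R_0\ge1$, at time zero,

$$R(\theta)\le R_0,\qquad L_{\rm train}\le R_0,\qquad (o^\top a)^2-\|\omega\|^2\ge R_0^{-2}.$$

The following random initialization qualifies with high probability when the inner dimensions are $O(m)$. Draw $W_E$ with $\mathcal N(0,\frac1{md})$ entries, and the $p_i$ and the block matrices with $\mathcal N(0,\frac1m)$ entries. Center the columns of $W_E,p_i,O_j,W_2$, which changes no LayerNorm output, and set $a=o$. Then $\omega=0$ and a pure transformer starts at $f_0=0$, as Lee's model does.

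Below, $C$ denotes constants that depend only on $b,R_0,\ell,H,\epsilon$. They do not depend on $d$, $n$ or any width.

### 3.3 Prior and In-Context Strength of an Arbitrary Predictor

**Definition 3.3** (Strengths). Let $\alpha\,\mu^\top x+\kappa\,w^\top x$ be the orthogonal projection of $f$ onto the span of $\mu^\top x$ and $w^\top x$. We call $\alpha$ the *prior strength* and $\kappa$ the *in-context strength*.

For Lee's two-parameter model, these are exactly the two strengths defined there. Put $s=w-\mu$. The variables $f_\star$ and $s^\top x$ are orthogonal, with squared norms $1$ and $b$. Hence

$$\alpha+\kappa=\langle f,f_\star\rangle,\qquad \Delta L=2b\kappa,\qquad L_{\rm train}\ge(1-\alpha-\kappa)^2+b(1-\kappa)^2. \tag{1}$$

## 4 Main Results

We first bound task learning by the size of the weights (Theorem 4.1). We then follow the flow onto the plateau (Theorem 4.2) and beyond it (Theorems 4.3 and 4.4). All proofs are in Appendix D.

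### 4.1 Generalization Gap

**Theorem 4.1** (Gap Bound). *Let $f$ be any square-integrable predictor. Suppose that, for some matrix $W$ and all prompts $Z,\bar Z$ with the same query,*

$$|f(Z)-f(\bar Z)|\le\Lambda\max_{i\le n}\|W(z^{(i)}-\bar z^{(i)})\| . \tag{2}$$

*Then $|\Delta L|\le15(1+b)\,\Lambda\|W\|_F\sqrt{\log(en)}/d$. For the transformers of Section 3.2, every $\theta$ satisfies*

$$|\Delta L(\theta)|\le C\,R(\theta)^{6\ell+2}\,\frac{\sqrt{\log(en)}}{d}. \tag{3}$$

Thus task learning needs large weights, whatever the optimizer. This holds even when $n\gg d$ and the demonstrations determine the task exactly.

Gradient flow travels at most $O(\sqrt t)$ in time $t$. Combined with (3), this only excludes task learning up to time about $d^{1/(3\ell+1)}$. The next theorem removes the depth from the exponent and identifies what the network computes in the meantime.

### 4.2 Training Dynamics

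**Theorem 4.2** (Recognition First). *Under Assumptions 3.1 and 3.2, there is a constant $C$ such that, for all*

$$0<t\le t_d:=\frac{d}{C\sqrt{\log(en)}\,(\log d)^{6\ell+2}},$$

*we have*

$$L_{\rm test}(t)-b=\|f_t-f_\star\|_2^2\le\frac{C\log(e+t)}{t},\qquad |\Delta L(t)|\le\frac1{t_d}.$$

By (1), $\alpha(t)\to1$ and $\kappa(t)\to0$ throughout the window $1\ll t\le t_d$. Stopping anywhere in this window gives asymptotically the smallest test risk of any predictor.

The two modes are therefore acquired at separate times. Lee's model acquires them together, but it freezes the key–query matrix at the identity. That corresponds to $F=I_d$, which has size $\sqrt d$, so the slow part of task learning is supplied in advance.

### 4.3 Prior Forgetting and In-Context Overfitting

**Theorem 4.3** (Forgetting Law). *Under Assumptions 3.1 and 3.2,*

$$\int_0^\infty\Big[\big(\alpha-L_{\rm train}/b\big)^2+(\alpha+\kappa-1)^2+\big(L_{\rm train}+L_{\rm test}-2b\big)^2\Big]\frac{dt}{1+t}\le C,$$

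*where $C$ depends only on $b$ and $R_0$.*

Measure time by $dt/(1+t)$, so that $[0,T]$ has measure $\log(1+T)$. Outside a set of measure $O(\eta^{-2})$, the relations

$$\alpha=\frac{L_{\rm train}}b,\qquad \kappa=1-\frac{L_{\rm train}}b,\qquad L_{\rm test}=2b-L_{\rm train}$$

hold within $\eta$. This bound is uniform in dimension, context length, width and depth.

The training risk never increases. Hence, up to these errors, the prior strength can only fall after its initial rise, and the gap can only grow. Each unit of training risk gained below $b$ costs one unit of test risk. Together with Theorem 4.2, this gives the U-shaped test curve for every run that starts at $f_0=0$ and leaves the plateau.

### 4.4 The Time of Forgetting

**Theorem 4.4** (Sharpness). *Let Assumption 3.1 hold.*

*(i) Let $\ell\ge1$ and $H\ge2$, and let the query attend to exactly the $n$ demonstrations. There are $c,C,R_0>0$, depending only on $b$ and $\epsilon$, with the following property. For all large $d$ and all $n\ge d$, some pure transformer satisfying Assumption 3.2 has*

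$$L_{\rm train}(t)\le b-c\quad\text{and}\quad L_{\rm test}(t)\ge b+c\qquad\text{for all }t\ge Cd.$$

*(ii) Every hybrid transformer that satisfies Assumption 3.2 and $F(0)=I_d/\sqrt d$ obeys, for all $t>0$,*

$$L_{\rm train}(t)\le\frac{b\nu}{b+\nu}+C\Big(\frac{d\log d}{t}+\frac1{\sqrt t}\Big),\qquad \nu=\frac{(1+b)(d+1)}{n}.$$

Theorem 4.2, part (ii) and the relations (1) give the whole rise and fall.

**Corollary 4.5** (Zero–One Law). *Consider the networks of Theorem 4.4(ii) as $d\to\infty$, with $n/d\to\infty$ and $\log n=d^{o(1)}$. At time $t=d^\tau$,*

$$(\alpha,\kappa,L_{\rm test})\longrightarrow\begin{cases}(1,0,b)&\text{if }0<\tau<1,\\ (0,1,2b)&\text{if }\tau>1.\end{cases}$$

Some condition beyond Assumption 3.2 is needed for the fall. A pure transformer of width $m$ is blind to at least $d-m$ directions of the query, so $L_{\rm train}\ge b(1-m/d)$ at all times. In the sense of Theorem 4.3, a network with $m\ll d$ keeps its prior forever. This agrees with the finding that larger models override their priors more readily [Wei et al., 2023].

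### 4.5 Nonlinear Tasks and Multiple Concepts

**Assumption 4.6** (Multi-Index Tasks). Let $S\subseteq\mathbb R^d$ be a subspace of dimension $r$, and let $1\le k<r$. Draw independently an arbitrary latent variable $\xi$, standard Gaussian vectors $g^{(1)},\dots,g^{(n+1)}$ in $S$, and two uniformly random orthonormal $k$-frames $U,U'$ in $S$. For measurable maps $u_i$ and $\psi_i$, set

$$x^{(i)}=u_i(\xi)+g^{(i)},\qquad y^{(i)}=\psi_i(\xi,U^\top g^{(i)}).$$

The targets are $y=y^{(n+1)}$ and $y'=\psi_{n+1}(\xi,U'^\top g^{(n+1)})$. Covariates and labels have finite moments of all orders, and $\|y\|_2\le R_0$.

The variable $\xi$ can contain a concept, a random link function and label noise. The test target keeps the concept and redraws the task-specific directions. The optimal recognizer is $f_{\rm rec}=\mathbb E[y'\mid Z]$.

In this subsection the transformer is pure. We allow an optional extra term $\beta^\top\Phi$, where $\Phi$ is a fixed square-integrable feature vector of the covariates and $\beta$ is trained from zero.

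**Theorem 4.7** (General Tasks). *Let Assumptions 3.2 and 4.6 hold.*

*(i) Every $\theta$ satisfies $|\Delta L(\theta)|\le CR(\theta)^{6\ell+2}\sqrt{k\log(en)}/r$.*

*(ii) Suppose that some $f_\star=\mu^\top x+c_\star+\beta_\star^\top\Phi$, with $\|\mu\|,|c_\star|,\|\beta_\star\|\le R_0$, satisfies $\|f_\star-f_{\rm rec}\|_2^2\le\delta$. Then*

$$\|f_t-f_{\rm rec}\|_2^2\le\frac{C\log(e+t)}t\qquad\text{for }\ 0<t\le\Big(\delta+\frac{C\sqrt{k\log(en)}\,(\log r)^{6\ell+2}}{r}\Big)^{-1}.$$

*Nonlinear tasks.* Take standard Gaussian covariates, $S=\mu^\perp$ and labels $\mu^\top x+\psi(U^\top x)$. Here $\psi$ is any odd function, such as a sign or a bias-free tanh network, and it may be redrawn for each task. Then $f_{\rm rec}=\mu^\top x$, so part (ii) applies with $\delta=0$ and no $\Phi$.

*Multiple concepts.* In the spirit of Lin and Lee [2024], draw one of $N$ concepts $j$, with $N$ fixed. Then draw $x^{(i)}\sim\mathcal N(m_j,I_d)$ and $w\sim\mathcal N(\mu_j,\frac bdI_d)$, where the $m_j$ are orthonormal and the $\mu_j$ are unit vectors. Let $S$ be the orthogonal complement of all the $m_j$ and $\mu_j$, and let $\bar x$ be the mean of the demonstration covariates. Take $\Phi=x\bar x^\top$ and $\beta_\star=\sum_j\mu_jm_j^\top$. Then $f_\star$ and $\mathbb E[y'\mid\xi,Z]$ differ from $\mu_j^\top x$ by mean squares at most $2N/n$ and $(2N+1)b/d$, respectively. By Jensen's inequality, $\delta=O(1/n+1/d)$. For $d\le n\le\mathrm{poly}(d)$, the model identifies the concept from the context, but learns essentially nothing of the individual task until time $d^{1-o(1)}$.

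## 5 Conclusion

In the transformers studied here, task recognition takes constant time and task learning takes time at least $d^{1-o(1)}$. This exponent is attained at every depth. Once the training risk drops below the plateau, the prior strength drops in proportion.

The results concern population gradient flow in the maximal update scaling, with a readout of nonzero mean and no final LayerNorm. They do not cover Adam dynamics or the inverse-square-root scaling of attention logits. Theorem 4.2 is informative only when $d$ is large compared with its depth-dependent logarithmic factor. Theorem 4.4(i) uses a structured initialization, and we have not proved that a wide pure transformer leaves the plateau from a random one.

## A Notation

Terms in $F$ or $\beta$ are omitted when these parameters are absent.

| Symbol | Meaning |
|---|---|
| $L(t)$ | training risk at time $t$ |
| $\lambda(t)=\int_0^t\lVert\dot\theta\rVert$ | path length |
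| $a_o=o^\top a$ | readout along the all-ones direction |
| $\mathcal V=\frac12\lVert a\rVert^2+\frac14\lVert F\rVert_F^2+\frac12\lVert\beta\rVert^2$ | potential |
| $e_1=\langle y-f_t,f_\star\rangle$ | correlation of the residual with $f_\star$ |
| $e_2=\langle y-f_t,f_t\rangle$ | correlation of the residual with the output |

## B Properties of the Transformer

The transformer's output and its first two $\theta$-derivatives are bounded by polynomials in the tokens, locally uniformly in $\theta$. Thus $L_{\rm train}$ is $C^2$ and the flow is unique. It satisfies $\dot L=-\|\dot\theta\|^2$. By Cauchy–Schwarz, $\lambda(t)^2\le t\,(L(0)-L(t))$, so the flow exists for all time.

**Lemma B.1.** *With $R=R(\theta)$, the map $Z\mapsto a^\top h_{n+1}$ satisfies (2) with $W=W_E$ and $\Lambda=R\,(18HR^6/\epsilon)^\ell$.*

*Proof.* Measure differences of hidden states by the largest Euclidean norm over tokens. LayerNorm is $\epsilon^{-1/2}$-Lipschitz and its outputs have norm at most 1.

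If these outputs change by $\eta$, each logit changes by at most $2R^2\eta$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, so each attention average changes by at most $(1+4R^2)\eta\le5R^2\eta$. The attention sublayer is therefore $6HR^4\epsilon^{-1/2}$-Lipschitz. The MLP sublayer is $3R^2\epsilon^{-1/2}$-Lipschitz. Multiply over the blocks and use $\|a\|\le R$. □

**Lemma B.2.** *Let Assumption 3.2 hold, and let $f_\star$ be as in Section 3.1 or Theorem 4.7(ii). At all times,*

$$|e_1|\le R_0^2\|\dot\theta\|,\qquad \dot{\mathcal V}=2e_2,\qquad e_2^2\le\mathcal V\,\|\dot\theta\|^2 .$$

*Proof.* The blocks read $h_i$ only through $Jh_i$. By induction over the sublayers, no $Jh_i$ depends on $\omega$. Hence

$$a^\top h_{n+1}=(Ja)^\top Jh_{n+1}+a_o\,\omega^\top\Psi,$$

where $\Psi$ lists $z^{(n+1)}$, the constant 1, and the inputs of the matrices $O_j$ and $W_2$ at the query. The vector $\Psi$ depends on neither $a$ nor $\omega$.

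The risk is thus invariant under $(a_o,\omega)\mapsto(\tau a_o,\omega/\tau)$, which gives $a_o\partial_{a_o}L=\omega^\top\nabla_\omega L$. Since $(a_o,\omega)$ are orthonormal coordinates, $a_o^2-\|\omega\|^2$ is conserved. In particular, $|a_o|\ge1/R_0$ at all times.

Now move $(W_E,p_{n+1},\beta)$ in the direction $\big(o(\mu^\top,0)/a_o,\ c_\star o/a_o,\ \beta_\star\big)$, with $c_\star=0$ in the setting of Section 3.1. No LayerNorm output changes, so the derivative of $f$ is exactly $f_\star$, and that of $L$ is $-2e_1$. The direction has norm at most $\sqrt3R_0^2$, which proves the first claim.

The three terms of $f$ are homogeneous of degrees 1, 2 and 1 in $a$, $F$ and $\beta$, respectively. Euler's identity gives $\dot{\mathcal V}=2e_2$. The last claim follows from $\|\nabla\mathcal V\|^2\le2\mathcal V$. □

## C Coupling Relevant and Irrelevant Demonstrations

**Lemma C.1.** *For the data of Assumption 4.6, every square-integrable $f$ satisfying (2) obeys*

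$$2|\langle f,y-y'\rangle|\le8\,\|y\|_2\,\Lambda\|W\|_F\sqrt{k\log(en)}/r .$$

*Proof.* **The rotation.** Put $g=g^{(n+1)}$, $v=g/\|g\|$ and $\eta=U^\top v$. Almost surely $\|\eta\|=\sin\vartheta$ for some $\vartheta\in(0,\pi/2)$. The unit vector $U\eta/\|\eta\|$ equals $v\sin\vartheta+v'\cos\vartheta$ for a unit vector $v'\perp v$ in $S$.

Let $\Pi$ project onto the plane spanned by $v$ and $v'$. Let $\Omega$ rotate this plane through the angle $\vartheta$, taking $U\eta/\|\eta\|$ to $v'$, and fix its orthogonal complement. For $c\perp\eta$, the vector $Uc$ is orthogonal to the plane. So $\bar U=\Omega U$ is a frame in $S\cap v^\perp$.

Form $\bar Z$ by replacing $g^{(i)}$ with $\bar g^{(i)}=\Omega g^{(i)}$ for $i\le n$, keeping the labels and the query. Since $\bar U^\top\bar g^{(i)}=U^\top g^{(i)}$, the prompt $\bar Z$ is a function of $(\xi,g,\bar U,\bar g^{(1)},\dots,\bar g^{(n)})$.

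**The new demonstrations are irrelevant.** Given $(\xi,g,\eta)$, the law of $U$ is invariant under the orthogonal maps of $S$ that fix $v$. The map $U\mapsto\bar U$ commutes with them. So $\bar U$ is a uniform frame in $S\cap v^\perp$, whatever the value of $\eta$. Given $(\xi,g,U)$, the $\bar g^{(i)}$ are independent standard Gaussians in $S$.

Therefore $\bar Z$ is independent of $\eta$ given $(\xi,g)$. Since $y=\psi_{n+1}(\xi,\|g\|\eta)$, the pairs $(\bar Z,y)$ and $(\bar Z,y')$ have the same law.

**The displacement is small.** We have $\Omega-I=\Pi(\Omega-I)\Pi$ and $\|\Omega-I\|_{\rm op}=2\sin(\vartheta/2)\le\sqrt2\|\eta\|$. Let $W_x$ be the first $d$ columns of $W$. Then

$$|f(Z)-f(\bar Z)|^2\le2\Lambda^2\|\eta\|^2\,\|W_x\Pi\|_F^2\,\max_{i\le n}\|\Pi g^{(i)}\|^2 .$$

Given $(U,v)$, the variables $\|\Pi g^{(i)}\|^2$ are independent exponentials of mean 2. Their maximum has mean $2\sum_{i\le n}1/i\le2\log(en)$. Rotating $U$ and $v$ together preserves their law and $\eta$, so $\mathbb E[\Pi\mid\eta]=\frac2rP_S$, where $P_S$ projects onto $S$. Also $\mathbb E\|\eta\|^2=k/r$. Hence

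$$\|f(Z)-f(\bar Z)\|_2^2\le8\Lambda^2\|W\|_F^2\,k\log(en)/r^2 .$$

**Conclusion.** By the equality in law, $\langle f,y-y'\rangle=\langle f(Z)-f(\bar Z),y-y'\rangle$. The two targets are i.i.d. given $(\xi,g)$, so $\|y-y'\|_2^2\le2\|y\|_2^2$. Apply Cauchy–Schwarz. □

## D Proofs

### Proof of Theorem 4.1

Write $s=\zeta\mu+\rho U$, where $\zeta\sim\mathcal N(0,b/d)$, $\rho\ge0$, and $U$ is uniform on the unit sphere of $S=\mu^\perp$. These three variables are independent. The data then have the form of Assumption 4.6, with $k=1$, $r=d-1$ and $\xi=(\zeta,\rho,(\mu^\top x^{(i)})_i)$. Redrawing only $U$ gives the target $y''=(1+\zeta)f_\star+\rho U'^\top x$. Averaging over $U'$ and $w_q$,

$$\Delta L=2\langle f,y-y''\rangle+2\langle f,\zeta f_\star\rangle .$$

As $d\ge3$, Lemma C.1 bounds the first term by $12\sqrt{1+b}\,\Lambda\|W\|_F\sqrt{\log(en)}/d$.

For the second term, let $Z^0$ be the prompt obtained by setting $\zeta=0$. It is independent of $\zeta$, so $\langle f(Z^0),\zeta f_\star\rangle=0$. By (2),

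$$|f(Z)-f(Z^0)|\le\Lambda\|W\|_F\,|\zeta|\max_{i\le n}|\mu^\top x^{(i)}| .$$

The maximum has mean at most $\sqrt{2\log(en)}$. So the second term is at most $3b\,\Lambda\|W\|_F\sqrt{\log(en)}/d$ in absolute value. Adding the two bounds proves the first claim.

Finally, $\Delta L$ is linear in $f$, and direct averaging gives $\Delta L(\mathrm{LSA}_F)=2b\|F\|_F^2/d$. With Lemma B.1, this proves (3). □

### Proof of Theorems 4.2 and 4.7

Under Assumption 4.6, the covariates have the same joint law with $y$ as with $y'$. So every function of the covariates has zero gap, including $\beta^\top\Phi$ and $f_\star$. Theorem 4.7(i) now follows from Lemmas B.1 and C.1.

We prove the remaining claims together. For Theorem 4.2, read $r=d$, $k=1$, $\delta=0$ and $f_{\rm rec}=f_\star$. In both cases,

$$|\Delta L(\theta)|\le\gamma R(\theta)^{6\ell+2},\qquad \gamma=C\sqrt{k\log(en)}/r\ge1/r .$$

Put $L_\star=L_{\rm train}(f_\star)=L_{\rm test}(f_\star)$. Since $L_{\rm test}(f)=L_{\rm test}(f_{\rm rec})+\|f-f_{\rm rec}\|_2^2$ for every $f$,

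$$0\le\|f_t-f_{\rm rec}\|_2^2\le L(t)-L_\star+\delta+|\Delta L(t)| . \tag{4}$$

**Step 1: the area under the loss curve.** Expanding squares gives

$$L(t)-L_\star+\|f_t-f_\star\|_2^2=2\langle f_t-y,f_t-f_\star\rangle=2e_1-2e_2 .$$

Integrate and apply Lemma B.2. With $D=2R_0^2$,

$$\int_0^T(L-L_\star)\,dt\le\mathcal V(0)+D\lambda(T)\le D+D\lambda(T). \tag{5}$$

**Step 2: the area controls the path length.** By Cauchy–Schwarz and integration by parts,

$$\begin{aligned}\lambda(T)^2&\le\log(1+T)\int_0^T(1+t)(-\dot L)\,dt\\&=\log(1+T)\Big[L(0)-L(T)+\int_0^T(L-L_\star)\,dt+T\big(L_\star-L(T)\big)\Big].\end{aligned}$$

Using (4), (5) and $L(0)\le D$, we obtain

$$\lambda(T)^2\le\log(1+T)\Big[2D+D\lambda(T)+T\big(\delta+|\Delta L(T)|\big)\Big]. \tag{6}$$

**Step 3: the path length controls the gap.** Define

$$\bar\gamma=\gamma\big(R_0+4D\log(e+r)\big)^{6\ell+2},\qquad T_1=\frac1{\delta+\bar\gamma}\le r .$$

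We claim that $\lambda(t)<4D\log(e+t)$ on $[0,T_1]$. Otherwise, by continuity, there is $T\le T_1$ with $\lambda(T)=4Dl$, where $l=\log(e+T)\ge1$. Since $R(\theta(T))\le R_0+\lambda(T)$, we have $|\Delta L(T)|\le\bar\gamma$. Then (6) gives

$$16D^2l^2\le l\,(2D+4D^2l+1)\le7D^2l^2,$$

a contradiction.

Thus $|\Delta L|\le\bar\gamma$ on $[0,T_1]$. Because $L$ is nonincreasing, (5) gives $L(t)-L_\star\le5D^2\log(e+t)/t$ there. Substitute this into (4), and use $\delta+\bar\gamma\le1/t$. The stated time ranges follow from $\bar\gamma\le C\sqrt{k\log(en)}(\log r)^{6\ell+2}/r$. □

### Proof of Theorem 4.3

By (1), $e_1=1-\alpha-\kappa$. Moreover,

$$L=\langle y-f_t,y\rangle-e_2=e_1+b(1-\kappa)-e_2 .$$

Together with $L_{\rm test}=L+2b\kappa$, this gives

$$L-b\alpha=(1+b)e_1-e_2,\qquad L+L_{\rm test}-2b=2(e_1-e_2).$$

The bracket in the theorem is therefore at most $C(e_1^2+e_2^2)$.

Next, $\dot{\mathcal V}=2\langle y-f_t,f_t\rangle\le\|y\|_2^2/2$, so $\mathcal V(t)\le R_0^2+(1+b)t/2$. Lemma B.2 then gives $e_1^2+e_2^2\le C(1+t)\|\dot\theta\|^2$. The result follows from $\int_0^\infty\|\dot\theta\|^2dt\le L(0)\le R_0$. □

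### Proof of Theorem 4.4(i)

Constants in this proof depend only on $b$ and $\epsilon$.

**Step 1: an invariant family.** Set all MLP weights, and all heads except two in the first block, to zero. Their gradients vanish, so they stay zero. Let $S=\mu^\perp$, $r=d-1$ and $m=d+1$. Identify $o^\perp$ isometrically with $S\oplus\mathbb Ro'$, where $o'$ is a unit vector. The two heads, indexed by $\pm$, have key space $S$ and scalar values.

Consider parameters of the form

$$p_i=0,\quad Q_\pm=\mathsf qP_S,\quad K_\pm=\pm\mathsf kP_S,\quad V_\pm=\pm\mathsf v\,o'^\top,\quad O_\pm=O,\quad a,O\in\mathrm{span}(o,o'),$$

where $W_E$ sends a token $(\tilde x,\tilde y)$ to $\rho P_S\tilde x$ plus a linear function of $(\mu^\top\tilde x,\tilde y)$ with values in $\mathrm{span}(o,o')$.

The coordinates $V_\pm o$ have no effect on the output and stay zero. Apart from them, this family is the common fixed space of the following linear isometries of parameter space.

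- The orthogonal group of $S$, acting simultaneously on inputs, hidden states and keys.
- Negation of all the $p_i$. This preserves the risk because the data are symmetric under negating all tokens and the target.
- Negation of all keys, values and $p_1,\dots,p_n$, followed by exchange of the heads. This preserves the risk because the data are symmetric under negating the demonstrations.

Since each isometry preserves the risk, the family is invariant under the flow. We initialize it by

$$W_E(\tilde x,\tilde y)=\frac{P_S\tilde x}{\sqrt r}+(\tilde y-\mu^\top\tilde x)\,o'+\tfrac12(\mu^\top\tilde x)\,o,\qquad a=2o,\quad O=o,\quad \mathsf q=\mathsf k=\mathsf v=1 .$$

The size is 2 and $a_o^2-\|\omega\|^2=7/4$. Step 2 shows that $L(0)<b$. So Assumption 3.2 holds, and $|a_o|\ge1$ at all times.

**Step 2: the attention output.** Write $g_i=P_Sx^{(i)}$, and write the embedded tokens as $Jh_i=\rho g_i+u_io'$. Put

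$$N_i^2=\epsilon+\rho^2\|g_i\|^2+u_i^2,\qquad \hat g_i=\rho g_i/N_i,\qquad \hat u_i=u_i/N_i,\qquad \sigma_i=\mathsf{kq}\,\hat g_i^\top\hat g_{n+1}.$$

The output is a multiple of $f_\star$ plus

$$A=\mathsf v\,(a^\top O)\,\chi,\qquad \chi=\sum_{i\le n}\big[\mathrm{softmax}(\sigma)_i-\mathrm{softmax}(-\sigma)_i\big]\hat u_i .$$

The term $A$ is odd in $g_{n+1}$, hence orthogonal to $f_\star$. So $f=(1-e_1)f_\star+A$.

Suppose $|\mathsf k|,|\mathsf q|\le2$, and let bars denote averages over $i\le n$. Then $|\sigma_i|\le4|\cos\angle(g_i,g_{n+1})|$. For $|\tau|\le1$, the weights $\mathrm{softmax}(\tau\sigma)_i$ are at most $e^8/n$. So the third derivative of $\tau\mapsto\sum_i\mathrm{softmax}(\tau\sigma)_i\hat u_i$ is at most $C\,\overline{|\sigma|^3}$ in absolute value. Taylor's theorem gives

$$\chi=2\big(\overline{\hat u\sigma}-\overline{\hat u}\,\overline\sigma\big)+\mathrm{rem},\qquad \|\mathrm{rem}\|_2\le Cd^{-3/2}.$$

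Given $w$, the vectors $\hat u_i\hat g_i$ are i.i.d. and have norm at most 1. Their mean has norm at most $r^{-1/2}$, because $\mathbb E|\cos\angle(g_i,v)|\le r^{-1/2}$ for every unit $v\in S$. Their average therefore has mean squared norm at most $1/n+1/r$. The same holds for the vectors $\hat g_i$. The direction of $g_{n+1}$ is uniform and independent of these averages. Hence, for $n\ge d$ and whatever the embedding parameters,

$$\|\chi\|_2\le C/d . \tag{7}$$

Given $(w,x)$, the pairs $(\hat u_i,\sigma_i)$ are i.i.d. and centered. At initialization this gives

$$\langle\chi,s^\top x\rangle=\frac{2(n-1)}{nr}\;\mathbb E\Big[\frac{\|g_{n+1}\|^2}{rN_{n+1}}\Big]\;\mathbb E\Big[\frac{(s^\top x^{(1)})(s^\top g_1)}{N_1^2}\Big]+O(d^{-3/2}).$$

Let $X\sim\mathcal N(0,1)$. By uniform integrability, as $d\to\infty$ the two expectations tend to $\mathbb E(1+\epsilon+X^2)^{-1/2}$ and $\mathbb E[bX^2/(1+\epsilon+bX^2)]$, which are positive.

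Define the gain below the plateau,

$$\Gamma=b-L=2\langle A,s^\top x\rangle-\|A\|_2^2-e_1^2 .$$

It is nondecreasing. Initially $e_1=0$ and $A=2\chi$, so $\Gamma(0)\ge c_0/d$ for large $d$, with $c_0>0$.

**Step 3: a normalized margin.** Let $B=\frac12\|a\|^2+\|O\|^2+\mathsf v^2$, which is half the squared norm of $(a,O_\pm,V_\pm)$. Put $M=d\,\Gamma/B^{3/2}$, so that $M(0)\ge c_0/8$. While $|\mathsf k|,|\mathsf q|\le2$, the bound (7) and the inequality $\Gamma\le2\sqrt b\|A\|_2$ give

$$\|A\|_2\le C\,\Gamma/M,\qquad M\le C. \tag{8}$$

In the parameters $(a,O_\pm,V_\pm)$, the two terms of $f$ have degrees 1 and 3. Also $2\langle y-f,A\rangle=\Gamma+e_1^2-\|A\|_2^2$. Euler's identity gives

$$\dot B=3\Gamma+2e_1+e_1^2-3\|A\|_2^2 .$$

These parameters contribute at least $\dot B^2/(2B)$ to $\dot\Gamma=\|\dot\theta\|^2$. The embedding direction $o(\mu^\top,0)$ contributes $4a_o^2e_1^2\ge4e_1^2$. Using $\dot B^2\ge6\Gamma\dot B-9\Gamma^2$ and then minimizing over $e_1$,

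$$\frac{\dot M}{M}\ge\frac{3\,(2e_1-3\|A\|_2^2)}{2B}+\frac{4e_1^2}{\Gamma}\ge-\frac{\Gamma}{B^2}-\frac{5\|A\|_2^2}{B}. \tag{9}$$

Scaling $V_\pm$ alone gives $\dot\Gamma\ge(\Gamma+e_1^2-\|A\|_2^2)^2/(2B)$. Consequently,

$$\dot\Gamma\ge\frac{\Gamma^2}{8B}\qquad\text{whenever }\|A\|_2^2\le\Gamma/2. \tag{10}$$

On any initial interval where the conditions of (8) and (10) hold, we have $B\ge(\Gamma d/C)^{2/3}$, and (9) becomes

$$\frac{\dot M}M\ge-C\,\dot\Gamma\,\big(d^{-2/3}\Gamma^{-5/3}+M^{-2}\big).$$

The first term integrates to a constant, because $\Gamma(0)\ge c_0/d$. Thus, for some constant $C_1\ge1$,

$$\log M(t)\ge-C_1-C_1\int_0^tM^{-2}\,\dot\Gamma . \tag{11}$$

**Step 4: escape.** Put $M_0=e^{-C_1-2}$ and $C_2=25\,c_0^{-1/3}M_0^{-2/3}$. Choose $c>0$ so that $c\le1/C_2$, $c\le M_0^2/C_1$ and $c\le M_0^2/(2C^2)$, with $C$ from (8). Suppose that $\Gamma\le c$ on $[0,C_2d]$.

On this interval, $2r\big[(\mathsf k-1)^2+(\mathsf q-1)^2\big]\le\lambda(t)^2\le tc\le d$. So $|\mathsf k|,|\mathsf q|\le2$ and (8) holds. As long as $M\ge M_0$, (8) gives $\|A\|_2^2\le\Gamma/2$, and (11) gives $\log M\ge-C_1-1>\log M_0$. By continuity, $M\ge M_0$ on the whole interval.

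Hence $B\le(\Gamma d/M_0)^{2/3}$. By (10), $\Gamma^{-1/3}$ decreases at rate at least $\frac1{24}(M_0/d)^{2/3}$. It starts at most at $(d/c_0)^{1/3}$, so it becomes negative before time $C_2d$. This is impossible.

Therefore $L(t)\le b-c$ for all $t\ge C_2d$. By the triangle inequality, $L_{\rm test}-b=\|f_t-f_\star\|_2^2\ge(\sqrt b-\sqrt{b-c})^2$ at those times. Decreasing $c$ completes the proof. □

### Proof of Theorem 4.4(ii)

Let $G=\frac1n\sum_{i\le n}x^{(i)}x^{(i)\top}$, so that $\mathrm{LSA}_I=w^\top Gx$. Put $c=b/(b+\nu)$ and $f^\circ=(1-c)f_\star+c\,\mathrm{LSA}_I$. Then

$$y-f^\circ=(1-c)\,s^\top x-c\,w^\top(G-I)x .$$

The two terms are orthogonal, and $\mathbb E(G-I)^2=\frac{d+1}nI$. So $L_{\rm train}(f^\circ)=b(1-c)^2+\nu c^2=b\nu/(b+\nu)$.

Let $Y(t)$ be the symmetric part of $\mathbb E[(y-f_t)\,Gwx^\top]$. Whatever the other weights do,

$$\dot F=4FY,\qquad \operatorname{tr}Y=\langle y-f_t,\mathrm{LSA}_I\rangle .$$

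By Liouville's formula, $\det F$ stays positive and $\frac d{dt}\log\det F=4\operatorname{tr}Y$. Convexity of the squared loss and Lemma B.2 now give

$$L(t)-\frac{b\nu}{b+\nu}\le2\langle f_t-y,f_t-f^\circ\rangle=2(1-c)e_1-\frac d{dt}\Big(\mathcal V-\frac c2\log\det F\Big).$$

If $\varsigma_1,\dots,\varsigma_d$ are the singular values of $F$, then

$$\mathcal V-\frac c2\log\det F\ge\frac14\sum_j\big(\varsigma_j^2-c\log\varsigma_j^2\big)\ge0 .$$

At time zero, the left side is at most $R_0^2+\frac14d\log d$. Integrate over $[0,t]$, using that $L$ is nonincreasing and that $\lambda(t)\le\sqrt{R_0t}$:

$$t\Big(L(t)-\frac{b\nu}{b+\nu}\Big)\le R_0^2+\frac{d\log d}4+2R_0^2\sqrt{R_0t}.$$

Dividing by $t$ gives the claim. □
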